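\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hJ}{\widehat J_n}
\newcommand{\tJ}{\widetilde J_n}
\newcommand{\tF}{\widetilde F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}

\title{\textbf{Two Sharp Sample Thresholds for Signal Recovery\\ from the Empirical Softmax Attention Energy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truong studied a softmax-attention query that is trained to maximize the energy of its output. Each context has $L$ Gaussian tokens in $\mathbb R^d$, of which $R$ carry a hidden direction, and every step uses a fresh context. We determine the cost of replacing this stream by a training set of $n$ contexts. Let $\beta$ be the inverse temperature and put $N=\beta^2d^2L^2/(R(d+L))$. The maximizer of the empirical energy recovers the hidden direction only beyond a sharp threshold of order $N/\log^2L$. We compute its learning curve, which jumps from no alignment to full alignment for short sparse contexts. Spurious local maxima survive until $n$ is of order $N/\log L$. We locate their alignments and construct $\exp(\Omega(d/\log L))$ of them, each of which traps Truong's iteration when the data are reused. The cause is memorization of single tokens. When $R$, $L$ and $d$ are proportional, exact maximization needs order $d^2/\log^2d$ contexts, whereas one-pass stochastic gradient ascent on the same energy reaches any fixed accuracy with a bounded number.
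\end{abstract}

\tableofcontents

\section{Introduction}

An attention head can be trained without labels by asking it to make its output large. Averaging cancels noise and preserves a shared signal, so a large output should indicate that the head has found the signal. Truong~\cite{truong} formalized this idea for contexts
\[
x_i=\theta\xi\,\mathbf 1_{\{i\le R\}}+z_i,\qquad z_i\sim\mathcal N(0,I_d),\qquad i=1,\dots,L,
\]
where $\xi$ is an unknown unit vector. A unit query $q$ produces the output $f_q=\sum_ia_ix_i$, with softmax weights $a_i\propto e^{\beta\ip q{x_i}}$. The main theorem of \cite{truong} asserts that projected stochastic gradient ascent on $\E\|f_q\|^2$ converges almost surely to $\pm\xi$, whatever the starting point.

That theorem uses infinitely many independent contexts. A finite-sample strengthening would say that the empirical energy has the same maximizers as its mean, or that the iteration still converges when it revisits a training set. This leads to our question.

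\begin{quote}
How many contexts are needed before the empirical attention energy points to the signal, and how many before it stops trapping gradient ascent?
\end{quote}

The obstruction is that a query can also enlarge its output by not averaging at all. A single token has squared norm about $d$. Raising its score to $(\log L)/\beta$ makes it dominate its context, and uses only $\log^2L/(\beta^2d)$ of the squared norm of the query. A query with alignment $\rho=\ip q\xi$ can therefore memorize one token in each of about $(1-\rho^2)\beta^2d/\log^2L$ contexts. We show that, to leading order, this is the only way in which the empirical energy differs from its mean.

Let $N=\beta^2d^2L^2/(R(d+L))$. For fixed $\beta,\theta$ and polynomially related $d,L,R$ (Assumption~\ref{ass}), we prove the following.

\begin{enumerate}
\item \textbf{The learning curve of the empirical maximizer.}

If $n\sim tN/\log^2L$, the limiting alignment maximizes $\psi(\rho)-\rho^2/t$ for an explicit function $\psi$ (Theorem~\ref{thm:global}). For $R\ll L\ll d$ it jumps from $0$ to $1$ at
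\[
n_1=\frac{\beta^2e^{-\beta^2}}{(e^{\beta\theta}-1)^2}\,\frac{dL^2}{R\log^2L}.
\]
At a given proportion $R/L$, longer contexts therefore require \emph{more} contexts.

\item \textbf{A later threshold for spurious maxima.}

If $n\sim tN/\log L$, there are $\exp(\Omega(d/\log L))$ strict local maxima near every interior alignment with
\[
0<\frac{\psi'(\rho)}{\rho}<\frac{8}{27t}.
\]
The constant $8/27$ is sharp (Theorem~\ref{thm:local}).

\item \textbf{A separation between fresh and reused data.}

These maxima trap the iteration of \cite{truong}, with its own step sizes, when it resamples the training set (Corollary~\ref{cor:reuse}). For $L\gtrsim d$, one pass with a constant step size needs only $O((L/R)^2)$ contexts (Proposition~\ref{prop:onepass}).
\end{enumerate}

\section{Related Work}

\subsection{Attention as Signal Extraction}
Barnfield, Cui and Lu~\cite{bcl} use the same token model for supervised classification. Their learning results concern a query trained by two gradient steps, with $L$ fixed and $n$ proportional to $d$. High-dimensional formulas for empirical risk minimizers of supervised attention models appear in \cite{duranthon,catteau}. Maulen-Soto and Boyer~\cite{pca} study unsupervised recovery of a principal component by attention. To our knowledge, neither threshold above has been identified before, even in order of magnitude.

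\subsection{Memorization of Tokens}
Tarzanagh et al.~\cite{tarzanagh} relate attention training to locally optimal token selections as the norm of the query diverges. Magen et al.~\cite{magen} show that a head can fit noisy labels by attending to noise tokens, for a bounded number of tokens and $d\gtrsim n^2$. Here there are no labels, the query has unit norm, and $n\ge d$. Only a vanishing fraction of the contexts can be memorized, and that fraction competes with the signal for the norm of the query.

\subsection{Empirical Landscapes in High Dimensions}
The closest lower bound we know is due to Auddy and Yuan~\cite[Theorem~2.2]{ay}: maximizing the sample kurtosis fails to find an independent component when $n\ll d^2$. Bickel, Kur and Nadler~\cite{bkn} and Montanari and Zhou~\cite{mz} study how non-Gaussian a projection of Gaussian data can look. Our Lemma~\ref{lem:count} is a sparse analogue of the Wasserstein bound in \cite{mz}. That one-pass methods can outperform empirical risk minimization is known from stochastic convex optimization~\cite{ssss}.

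We borrow three techniques: uniform convergence of gradients and Hessians~\cite{mbm}, separate treatment of the few large projections of a sample~\cite{alpt}, and leave-one-out analysis~\cite{elkaroui,mwcc}.

\section{Attention Architecture and Sampling Model}

Fix $\beta,\theta>0$ and let $\xi\in S^{d-1}$. The training set consists of independent matrices $X_1,\dots,X_n\in\mathbb R^{L\times d}$ with rows
\[
x_{ki}=\theta\xi\,\mathbf 1_{\{i\le R\}}+z_{ki},\qquad z_{ki}\ \text{i.i.d. }\mathcal N(0,I_d).
\]
The energy below is invariant under permutations of a context, so placing the informative tokens first loses no generality.

\subsection{Energies and Gradient Dynamics}
We call $\ip q{x_{ki}}$ the \emph{score} of a token, and define
\[
a_{ki}(q)=\frac{e^{\beta\ip q{x_{ki}}}}{\sum_je^{\beta\ip q{x_{kj}}}},\qquad
F_k(q)=\Big\|\sum_ia_{ki}(q)x_{ki}\Big\|^2,\qquad
S_k(q)=\sum_ia_{ki}(q)^2 .
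\]
The empirical and population energies are $\hJ=\frac1n\sum_kF_k$ and $J=\E F_1$. Maxima and critical points always refer to their restrictions to $S^{d-1}$. The iteration of \cite{truong} is
\begin{equation}\label{eq:sga}
q_{j+1}=\frac{q_j+\eta_jg_j}{\|q_j+\eta_jg_j\|},\qquad g_j=\nabla F_{k_j}(q_j).
\end{equation}
There, every $k_j$ indexes a new context, and $\eta_j=\gamma_j/d^2$ with $\sum\gamma_j=\infty$ and $\sum\gamma_j^2<\infty$. Taylor's formula when $\eta_j\|g_j\|\le1/2$, and the triangle inequality otherwise, give
\begin{equation}\label{eq:taylor}
\|q_{j+1}-q_j-\eta_j(I-q_jq_j^\top)g_j\|\le C\eta_j^2\|g_j\|^2 .
\end{equation}

\subsection{Scaling Regime and Notation}
Put
\[
p=\frac RL,\qquad\ell=\log L,\qquad\Gamma=1+\frac dL,\qquad\kappa=p\Gamma,\qquad N=\frac{\beta^2d^2}{\kappa}.
\]

\begin{assumption}\label{ass}
As $d\to\infty$, we have $p\to p_0\in[0,1)$ and $d/(d+L)\to\omega\in[0,1]$. For some fixed $\varepsilon\in(0,1/4]$,
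\[
p\min(d,L)\ge d^\varepsilon,\qquad L\le d^{1/\varepsilon}.
\]
Except in Proposition~\ref{prop:onepass} and Remark~\ref{rem:scope}, we also assume $d\le n\le d^{1/\varepsilon}$.
\end{assumption}

The assumption is in force throughout. It implies
\begin{equation}\label{eq:scales}
R\ge d^\varepsilon,\qquad\ell\asymp\log d,\qquad\Gamma\le2pd^{1-\varepsilon},\qquad cd^{1+\varepsilon}\le N\le Cd^3 .
\end{equation}
Positive constants $c,C$ do not depend on $d$, which is always large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-A})$ for every $A$. In such statements, $o(1)$ is bounded by a deterministic null sequence. We write $D_v^j$ for the $j$-th derivative in direction $v$, and $\|\cdot\|$ for Euclidean and operator norms.

\section{Theoretical Analysis}

We first compute the population energy, then isolate the contexts responsible for overfitting, and finally construct local maxima. The lemmas are proved in the appendices.

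\subsection{Population Geometry}
Define
\begin{gather}
b(\rho)=\frac{e^{\beta\theta\rho}}{1-p_0+p_0e^{\beta\theta\rho}},\nonumber\\
\psi(\rho)=(1-\omega)\big(2\beta\theta\rho\,b+p_0\theta^2b^2\big)+\omega e^{\beta^2}\frac{(b-1)^2}{1-p_0}.\label{eq:psi}
\end{gather}

\begin{lemma}[Limiting Population Profile]\label{lem:pop}
On the sphere, $J(q)=\Psi(\ip q\xi)$ for a smooth function $\Psi$. Uniformly on $[-1,1]$, $\Psi'/\kappa\to\psi'$ and $|\Psi''|\le C\kappa$. Moreover, $\psi'$ is a positive function times a strictly increasing function, and $\psi'>0$ on $(0,1]$. If $\omega<1$, then $\psi'(0)>0$.
\end{lemma}

\begin{remark}
The reduction to $\Psi$ is Lemma~2 of \cite{truong}. Lemma~4 there states that $\Psi'>0$ on $[-1,1]$. This fails, for example, when $\omega=1$ and $\rho<0$. Its derivation omits the cross term and the factor $d-1$ in \eqref{eq:exact} below. Our proofs do not rely on the results of \cite{truong}.
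\end{remark}

\subsection{Clipped Energy \& Outlying Contexts}
The last token of each context is pure noise. Write it as $x_{kL}=\vartheta_k\xi+u_k$ with $u_k\perp\xi$.

\begin{lemma}[Geometry of the Sample]\label{lem:gauss}
The following hold w.o.p.
\begin{enumerate}
\item[(i)] For all $k,i,j$,
\[
|\ip{x_{ki}}{x_{kj}}-d\mathbf 1_{\{i=j\}}|\le\sqrt d\log d,\qquad|\ip{x_{ki}}\xi|\le\ell^{2/3},\qquad\|X_k\|^2\le CL\Gamma.
\]
\item[(ii)] For every $s$, each matrix whose rows are $s$ distinct training tokens has norm at most $\sqrt d+\log d+C\sqrt{s\ell}$.
\item[(iii)] For every $m\le\beta^2d/\ell^2$, the matrix $U$ with rows $u_1,\dots,u_m$ satisfies $\|UU^\top-dI\|\le Cd/\ell$.
\end{enumerate}
\end{lemma}

\noindent To separate ordinary scores from large ones, set $\delta=\varepsilon/100$ and $T=\delta(\log d)/\beta$. Fix a smooth function $\tau$ with $\tau(y)=y$ for $|y|\le T$, with $|\tau(y)|\le\min(|y|,2T)$, and with its first three derivatives bounded by a constant. Define $\tilde a_{ki}$, $\tF_k$ and $\tJ$ by replacing each score $y$ by $\tau(y)$ in the softmax. Thus $e^{\beta\tau}\le d^{2\delta}$ and $\tilde a_{ki}\le d^{4\delta}/L$.

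\begin{lemma}[Uniform Control of the Clipped Energy]\label{lem:clip}
Fix an integer $m\in[d/\ell^3,n]$. The following hold w.o.p., for all $q,v\in S^{d-1}$ and $j\in\{0,1,2\}$.
\begin{enumerate}
\item[(i)] For every $k$, both $|D_v^j\tF_k(q)|$ and $|D_v^j(F_k-dS_k)(q)|$ are at most $d^{1-\varepsilon/2}\|X_kv\|_\infty^j$.
\item[(ii)] $|D_v^j\tJ(q)-D_v^jJ(q)|\le d^{-\delta}(\kappa+d^2/n)$.
\item[(iii)] $\sum_{k\le m}\frac1L\sum_ie^{\beta\tau(\ip q{x_{ki}})}\ip v{x_{ki}}^2\le Cm$.
\end{enumerate}
\end{lemma}

\noindent Overfitting can therefore come only from contexts with a large score. Define
\[
\cO(q)=\{k:\|X_kq\|_\infty\ge T\},\qquad\cM(q)=\{k:\max_ia_{ki}(q)\ge e^{-\sqrt\ell}\}.
\]
If $k\notin\cO(q)$, then $F_k=\tF_k$ near $q$. If $k\notin\cM(q)$, then $S_k(q)\le e^{-\sqrt\ell}$.

\begin{lemma}[Memorization Capacity]\label{lem:count}
W.o.p., uniformly over $q\in S^{d-1}$, with $\rho=\ip q\xi$,
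\[
|\cO(q)|\le\frac{Cd}{\ell^2},\qquad\sum_{k\in\cO(q)}\|X_kq\|_\infty\le\frac{Cd}\ell,\qquad|\cM(q)|\le(1-\rho^2+o(1))\frac{\beta^2d}{\ell^2}.
\]
\end{lemma}

\noindent The next inequality limits the contribution of one context to the gradient.

\begin{lemma}[An Entropy Bound]\label{lem:entropy}
For a positive probability vector $a\in\mathbb R^L$, let $S=\sum a_i^2$ and $Q=\sum_ia_i(a_i-S)\log a_i$. Then, uniformly in $a$,
\[
0\le Q\le\ell\,\min\{S,\ \tfrac4{27}+o(1)\}.
\]
\end{lemma}

\subsection{Construction of Memorizing Maxima}

Comparing energies does not suffice to produce a local maximum once $n\gg N/\ell^2$, because releasing a memorized token then gains more than it loses. We must show that every memorized token is held by its own barrier. We maximize a surrogate under one constraint per token, and prove by leave-one-out that no constraint is active.

\begin{proposition}[A Local Maximum with Prescribed Tokens]\label{prop:trap}
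Suppose $n\ge N/\ell^3$ and $n\ell/N\to t\in[0,\infty)$. Fix $\rho_0$ with
\begin{equation}\label{eq:band}
0<|\rho_0|<1,\qquad\frac{\psi'(\rho_0)}{\rho_0}>0,\qquad t\,\frac{\psi'(\rho_0)}{\rho_0}<\frac8{27},
\end{equation}
and let $m=\lfloor(1-\rho_0^2)\beta^2d/\ell^2\rfloor$. There is $c_0\in(0,1)$ such that, w.o.p., $\hJ$ has a critical point $q^*$ with $\ip{q^*}\xi=\rho_0+o(1)$ and with the following properties on the cap $\mathcal C=\{q\in S^{d-1}:\|q-q^*\|\le c_0/\sqrt d\}$.
\begin{enumerate}
\item[(i)] $\hJ$ is strictly concave along geodesics.
\item[(ii)] $a_{kL}(q)>2/3$ for $k\le m$, and $\|X_kq\|_\infty<T$ for $k>m$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work on the events of Lemmas~\ref{lem:gauss} and~\ref{lem:clip}, and on the event $\sum_{k\le m}\vartheta_k^2\le2m$. All estimates are uniform in $k$.

\medskip\noindent\textbf{Step 1: Parameters and coordinates.}
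Let $\sigma(s)=(1+e^{-s})^{-1}$ and $h=\sigma^2$. Then $h'=2\sigma^2(1-\sigma)$ and $h''=(2-3\sigma)h'$, so $h'$ decreases from $8/27$ to $0$ on $[\log2,\infty)$. Put
\[
\mu=\frac{\Psi'(\rho_0)}{\rho_0}\asymp\kappa,\qquad\nu=\frac{\mu n\ell}{\beta^2d^2},\qquad\Lambda=\frac{\nu d}n=\frac{\mu\ell}{\beta^2d}.
\]
We have $\nu\ge c\ell^{-2}$ and $\lim\nu<8/27$. Hence there is a unique $s_*>\log2$ with $h'(s_*)=\nu$, and $s_*=O(\log\ell)$. For a fixed small $\zeta>0$ we have $s_*\ge\log2+4\zeta$, and so
\begin{equation}\label{eq:h}
h'(s)\asymp\nu,\qquad-h''(s)\asymp\nu\qquad(|s-s_*|\le3\zeta).
\end{equation}

For $w\in\xi^\perp$ with $\|w\|<1$, let $\rho(w)=\operatorname{sgn}(\rho_0)\sqrt{1-\|w\|^2}$ and $q(w)=\rho(w)\xi+w$. We regard functions of $q$ as functions of $w$. Put
\[
r=\ell^{-3/4},\qquad\bar w=\frac\ell{\beta d}\sum_{j\le m}u_j,\qquad\mathcal B=\{w\in\xi^\perp:\|w-\bar w\|\le2r\}.
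\]
Lemma~\ref{lem:gauss}(iii) gives $\|\bar w\|^2=1-\rho_0^2+O(1/\ell)$. On $\mathcal B$, therefore, $\rho(w)=\rho_0+O(r)$ and the first two derivatives of $q(w)$ are bounded.

\medskip\noindent\textbf{Step 2: The surrogate.}
For $k\le m$ define
\[
W_k=\frac1L\sum_{i<L}e^{\beta\tau(\ip q{x_{ki}})},\qquad\bar W=e^{\beta^2/2}(1-p+pe^{\beta\theta\rho_0}).
\]
Suppose the unit vector $q$ is independent of the tokens in this sum. The summands lie in $[0,d^{2\delta}]$, and clipping changes their means by less than any power of $1/d$. Hoeffding's inequality then gives, w.o.p.,
\begin{equation}\label{eq:W}
W_k=\bar W+O(|\ip q\xi-\rho_0|+d^{-\delta}).
\end{equation}
For arbitrary $q$ we have
\begin{equation}\label{eq:Wlip}
\|\nabla W_k\|\le Cd^{2\delta}\|X_k\|/\sqrt L\le Cd^{2\delta}\sqrt\Gamma=o(\sqrt d/\ell).
\end{equation}

Fix a smooth compactly supported $\phi$ with $|\phi|\le\zeta$ that equals $\log$ near $1$. Our surrogate for the log-odds of the last token is
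\[
s_k=\beta\ip q{x_{kL}}-\log(L\bar W)-\phi(W_k/\bar W)=s_*+\chi_k+\pi_k,
\]
where, with $y_*=(\ell+\log\bar W+s_*)/\beta$,
\[
\chi_k(w)=\beta(\ip w{u_k}+\rho_0\vartheta_k-y_*),\qquad\pi_k(w)=\beta(\rho(w)-\rho_0)\vartheta_k-\phi(W_k/\bar W).
\]
The function $\chi_k$ is affine. Since $r\ell^{2/3}\to0$, we have $|\pi_k|\le2\zeta$ on $\mathcal B$.

Let $f_k'$ be the clipped attention output of the first $L-1$ tokens of context $k$. Set
\[
G_k=\begin{cases}\|\sigma(s_k)x_{kL}+(1-\sigma(s_k))f_k'\|^2,&k\le m,\\ \tF_k,&k>m,\end{cases}\qquad G=\frac1n\sum_kG_k .
\]
Then $G=\hJ$ whenever the following condition holds:
\begin{equation}\label{eq:agree}
\begin{gathered}
\text{all scores except those of $x_{1L},\dots,x_{mL}$ lie in $(-T,T)$,}\\
\text{and $\phi(W_k/\bar W)=\log(W_k/\bar W)$ for all $k\le m$.}
\end{gathered}
\end{equation}

Put $G^{(k)}=G-G_k/n$ for $1\le k\le n$, and $G^{(0)}=G$. For $0\le k\le n$, let $I_k=\{1,\dots,m\}\setminus\{k\}$, let $U_k$ have rows $(u_j)_{j\in I_k}$, and put
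\[
\bar w^{(k)}=\frac\ell{\beta d}\sum_{j\in I_k}u_j,\qquad\cP^{(k)}=\{w\in\mathcal B:|\chi_j(w)|\le\zeta\text{ for }j\in I_k\}.
\]
The set $\cP^{(k)}$ is convex, and \eqref{eq:h} applies on it to every $s_j$ with $j\in I_k$.

\medskip\noindent\textbf{Step 3: Curvature.}
We claim that on $\mathcal B$
\begin{equation}\label{eq:decomp}
G^{(k)}=\Psi(\rho(w))+\frac dn\sum_{j\in I_k}h(s_j)+E^{(k)},\qquad\|\nabla E^{(k)}\|+\|\nabla^2E^{(k)}\|\le d^{-\delta/2}\kappa .
\end{equation}
Indeed, for $j\le m$ and $\sigma=\sigma(s_j)$,
\[
G_j-dh(s_j)=\sigma^2(\|x_{jL}\|^2-d)+2\sigma(1-\sigma)\ip{x_{jL}}{f_j'}+(1-\sigma)^2\|f_j'\|^2 .
\]
In the variable $q$ we have $|D_vs_j|\le C\|X_jv\|_\infty$ and $|D_v^2s_j|\le C\|X_jv\|_\infty^2$. Hence $G_j-dh(s_j)$ obeys the bounds of Lemma~\ref{lem:clip}(i), by the same proof. The error $E^{(k)}$ is $\tJ-J$ plus $1/n$ times a signed sum of such functions and of functions $\tF_j$, taken over at most $m+1$ contexts. Applying Lemma~\ref{lem:gauss}(ii) to one token from each of these contexts gives $\sum_j\|X_jv\|_\infty^2\le Cd\|v\|^2$. Now \eqref{eq:decomp} follows from Lemma~\ref{lem:clip}(ii), the chain rule and $d^2/n\le C\kappa\ell^3$.

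Next, in the variable $q$, Cauchy--Schwarz and the compact support of $\phi$ give
\[
|D_v\phi(W_j/\bar W)|^2+|D_v^2\phi(W_j/\bar W)|\le\frac CL\sum_ie^{\beta\tau(\ip q{x_{ji}})}\ip v{x_{ji}}^2 .
\]
From here on, derivatives are taken in $w$. Lemma~\ref{lem:clip}(iii) and the chain rule yield
\begin{equation}\label{eq:pi}
\sum_{j\le m}\big(|D_v\pi_j|^2+|D_v^2\pi_j|\big)\le Cm\|v\|^2 .
\end{equation}
We have $D_v^2h(s_j)=h''(s_j)(\beta\ip{u_j}v+D_v\pi_j)^2+h'(s_j)D_v^2\pi_j$ and $\Lambda m=O(\mu/\ell)$. Therefore, on $\cP^{(k)}$,
\[
c\Lambda\|U_kv\|^2-\frac{C\mu}\ell\|v\|^2\le-\frac dn\sum_{j\in I_k}D_v^2h(s_j)\le C\Lambda\|U_kv\|^2+\frac{C\mu}\ell\|v\|^2 .
\]
The gradient of $\Psi(\rho(w))$ is $-(\Psi'(\rho)/\rho)w$. By Lemma~\ref{lem:pop},
\[
-D_v^2\Psi(\rho(w))=(1+O(r))\mu\|v\|^2+O(\mu)\ip wv^2 .
\]
Since $\|w-\bar w^{(k)}\|\le3r$, we have $\ip wv^2\le2\|U_kv\|^2/d+18r^2\|v\|^2$. As $\mu/d=o(\Lambda)$, we conclude that on $\cP^{(k)}$
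\begin{equation}\label{eq:hess}
(1-o(1))\mu\|v\|^2\le-D_v^2G^{(k)}\le(1+o(1))\mu\|v\|^2+C\Lambda\|U_kv\|^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: Location of the constrained maximizers.}
Let $r_0=(\log\ell)/\ell=o(r)$ and
\[
w^\circ=U^\top(UU^\top)^{-1}(y_*-\rho_0\vartheta_j)_{j\le m}.
\]
Then $\chi_j(w^\circ)=0$ for all $j\le m$, and $\|w^\circ-\bar w\|=O(r_0)$ by Lemma~\ref{lem:gauss}(iii). The point $w^\circ$ depends only on the last tokens, so \eqref{eq:W} gives $|\pi_j(w^\circ)|\le Cr_0(1+|\vartheta_j|)$ w.o.p.

At $w^\circ$, the first term of \eqref{eq:decomp} has gradient $-\mu\bar w+O(\mu r_0)$. By \eqref{eq:h} and \eqref{eq:pi}, the second has gradient
\[
\frac dn\sum_{j\in I_k}h'(s_j)(\beta u_j+\nabla\pi_j)=\beta\Lambda\sum_{j\in I_k}u_j+O(\Lambda r_0\sqrt{dm})+O(\Lambda m)=\mu\bar w+O(\mu r_0).
\]
Thus $\|\nabla G^{(k)}(w^\circ)\|=O(\mu r_0)$. By \eqref{eq:hess}, $G^{(k)}$ has a unique maximizer $w^{(k)}$ on $\cP^{(k)}$. It lies within $O(r_0)$ of $\bar w$, and
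\begin{equation}\label{eq:growth}
G^{(k)}(w^{(k)})-G^{(k)}(w)\ge(1-o(1))\frac\mu2\|w-w^{(k)}\|^2\qquad(w\in\cP^{(k)}).
\end{equation}
Write $w^*=w^{(0)}$ and $q^*=q(w^*)$.

For $k\ge1$, the point $w^{(k)}$ remains the unique maximizer if $\mathcal B$ is replaced by the smaller ball of radius $r$ about $\bar w^{(k)}$. That problem does not involve $X_k$. So on our events $w^{(k)}$ coincides with a random vector independent of $X_k$. Gaussian tails, \eqref{eq:W} and a union bound give, w.o.p.,
\begin{equation}\label{eq:loo}
\|X_kq(w^{(k)})\|_\infty\le\ell^{2/3}\quad(k\le n),\qquad W_k(w^{(k)})=\bar W+o(1)\quad(k\le m).
\end{equation}

\medskip\noindent\textbf{Step 5: The contexts that are not memorized.}
Let $k>m$. Then $\cP^{(k)}=\cP^{(0)}$ and $0\le G_k\le d^{1-\varepsilon/2}$. The inequality $G(w^*)\ge G(w^{(k)})$ and \eqref{eq:growth} imply
\[
\|w^*-w^{(k)}\|^2\le\frac{3d^{1-\varepsilon/2}}{n\mu}=o(1/d).
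\]
Tokens have norm $O(\sqrt d)$, so \eqref{eq:loo} gives $\|X_kq^*\|_\infty=o(\ell)$.

\medskip\noindent\textbf{Step 6: The memorized contexts.}
Let $1\le k\le m$. By \eqref{eq:loo}, $\chi^-:=\chi_k(w^{(k)})=-(1+o(1))\ell$. For $|\chi|\le\ell$ define the concave function
\[
\Phi(\chi)=\max\{G^{(k)}(w):w\in\cP^{(k)},\ \chi_k(w)=\chi\}-G^{(k)}(w^{(k)}).
\]
We claim that
\begin{equation}\label{eq:Phi}
\Phi(\chi)=-(1+o(1))\frac{\mu(\chi-\chi^-)^2}{2\beta^2d}.
\end{equation}
Every feasible $w$ has $\|w-w^{(k)}\|\ge|\chi-\chi^-|/(\beta\|u_k\|)$, so \eqref{eq:growth} gives the upper bound.

For the lower bound, let $\hat u$ be the component of $u_k$ orthogonal to the rows of $U_k$. Then $\|\hat u\|^2=1/((UU^\top)^{-1})_{kk}=(1+o(1))d$. Moving along $\pm\hat u$ changes no $\chi_j$ with $j\in I_k$, so $D_{\hat u}G^{(k)}(w^{(k)})=0$. The point $w^{(k)}+(\chi-\chi^-)\hat u/(\beta\|\hat u\|^2)$ is feasible. The upper bound in \eqref{eq:hess}, with $U_k\hat u=0$, now proves \eqref{eq:Phi}.

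Thus the concave functions $x\mapsto\Phi(x\ell)/(\Lambda\ell)$ converge uniformly on $[-1,1]$ to $-(1+x)^2/2$. Their slopes near $0$ lie between neighboring secant slopes, and hence
\begin{equation}\label{eq:slope}
\Phi(\chi)-\Phi(0)=-\Lambda\chi+o(\Lambda)\qquad(|\chi|\le\zeta).
\end{equation}

Let $w'$ attain $\Phi(0)$. It belongs to $\cP^{(0)}$, so $G(w^*)\ge G(w')$. Since $d^{-\varepsilon/2}=o(\nu)$, we have $G_k/n=(d/n)h(s_k)+o(\Lambda)$. By \eqref{eq:h}, this function varies by $O(\Lambda)$ on $\cP^{(0)}$. Hence $G^{(k)}(w^*)\ge G^{(k)}(w')-O(\Lambda)$. Equations \eqref{eq:growth} and \eqref{eq:Phi} then give
\begin{equation}\label{eq:dist}
\|w-w^{(k)}\|^2\le(1+o(1))\frac{\ell^2}{\beta^2d}\qquad\text{for }w\in\{w^*,w'\}.
\end{equation}
By \eqref{eq:Wlip} and \eqref{eq:loo}, at both points $W_k=\bar W+o(1)$, and so $\pi_k=o(1)$. With $\chi=\chi_k(w^*)$, equations \eqref{eq:h} and \eqref{eq:slope} yield
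\begin{align*}
0\le G(w^*)-G(w')&\le\Phi(\chi)-\Phi(0)+\frac dn\big(h(s_*+\chi)-h(s_*)\big)+o(\Lambda)\\
&\le-c\Lambda\chi^2+o(\Lambda).
\end{align*}
Therefore $\chi_k(w^*)=o(1)$, and the $k$-th constraint is inactive.

It remains to bound the other scores in context $k$. We have $\ip{w^*-w^{(k)}}{u_k}=(1+o(1))\ell/\beta$. Expanding the square and using \eqref{eq:dist} gives
\[
\Big\|w^*-w^{(k)}-\frac\ell{\beta d}u_k\Big\|^2=o(\ell^2/d).
\]
Lemma~\ref{lem:gauss}(i) and \eqref{eq:loo} now show that $\ip{q^*}{x_{ki}}=o(\ell)$ for all $i<L$.

\medskip\noindent\textbf{Step 7: Return to the empirical energy.}
By Steps 4 and 6, $w^*$ is interior to $\cP^{(0)}$, so $\nabla G(w^*)=0$. Across $\mathcal C$, the scores and the $\chi_k$ change by $O(c_0)$, and the $W_k$ change by $o(1)$. For small $c_0$, Steps 5 and 6 therefore show that $\mathcal C\subset q(\cP^{(0)})$ and that \eqref{eq:agree} holds on $\mathcal C$. There $G=\hJ$, and $a_{kL}=\sigma(s_k)>2/3$ for $k\le m$. This proves (ii) and shows that $q^*$ is critical.

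By \eqref{eq:hess}, $\|\nabla G\|\le C\mu\ell/\sqrt d$ on $\mathcal C$. The coordinate $w$ of a unit-speed geodesic satisfies $\|\dot w\|\ge c$ and $\|\ddot w\|\le1$. The second derivative of $\hJ$ along it is thus at most $-c\mu+C\mu\ell/\sqrt d<0$. This proves (i).
\end{proof}

\section{Main Threshold Results}

\begin{definition}[Threshold Constants]
With $\psi$ as in \eqref{eq:psi}, let
\[
t_1=\sup_{|\rho|<1}\frac{1-\rho^2}{\max_{[-1,1]}\psi-\psi(\rho)},\qquad
t_2=\frac8{27}\sup\Big\{\frac\rho{\psi'(\rho)}:|\rho|<1,\ \rho\,\psi'(\rho)>0\Big\}.
\]
\end{definition}

\noindent By Lemma~\ref{lem:pop}, $\psi$ is maximized only at endpoints, and its derivative is nonzero at each maximizing endpoint. Hence $0<t_1<\infty$. The constant $t_2$ is positive. By \eqref{eq:psiprime} below, it is finite unless $\psi'$ vanishes in $(-1,0)$.

\begin{theorem}[Learning Curve of the Empirical Maximizer]\label{thm:global}
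Let $\lambda=N/(n\ell^2)$. W.o.p., uniformly in $\rho\in[-1,1]$,
\begin{equation}\label{eq:profile}
\max_{q\in S^{d-1}:\,\ip q\xi=\rho}\frac{\hJ(q)-\Psi(0)}\kappa=\psi(\rho)-\psi(0)+\lambda(1-\rho^2)+o(1+\lambda).
\end{equation}
Suppose $n\ell^2/N\to t\in[0,\infty]$. W.o.p., every maximizer $\hat q$ of $\hJ$, with $\hat\rho=\ip{\hat q}\xi$, satisfies the following.
\begin{enumerate}
\item[(a)] If $t=0$, then $\hat\rho=o(1)$. If $t>0$, then $\hat\rho$ is within $o(1)$ of the set of maximizers of $\psi(\rho)-\rho^2/t$ on $[-1,1]$.
\item[(b)] If $t>t_1$, then $|\hat\rho|=1-o(1)$. If $t<t_1$, then $|\hat\rho|\le1-c$.
\item[(c)] If $t<\infty$, then $\hat q$ gives weight at least $0.99$ to a single token in $(1-\hat\rho^2+o(1))\beta^2d/\ell^2$ training contexts.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\hJ=\tJ+\frac1n\sum_{k\in\cO(q)}(F_k-\tF_k)$ and $\kappa\lambda=\beta^2d^2/(n\ell^2)$. Lemmas~\ref{lem:clip} and~\ref{lem:count} give, uniformly in $q$,
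\begin{equation}\label{eq:value}
\hJ(q)=\Psi(\rho)+\frac dn\sum_{k\in\cO(q)\cap\cM(q)}S_k(q)+o(\kappa+\kappa\lambda).
\end{equation}
Since $S_k\le1$, the upper bound in \eqref{eq:profile} follows from Lemmas~\ref{lem:pop} and~\ref{lem:count}.

For the lower bound, put $m=\lfloor(1-\rho^2)(1-\ell^{-1/4})\beta^2d/\ell^2\rfloor$. If $m=0$, any $q$ of alignment $\rho$ suffices. Otherwise let $U$ have rows $u_1,\dots,u_m$, and put
\[
w=U^\top(UU^\top)^{-1}\mathbf 1,\qquad q=\rho\xi+\sqrt{1-\rho^2}\,\frac w{\|w\|}.
\]
Then $\|w\|^2=(1+O(1/\ell))m/d$, and so $\beta\ip q{x_{kL}}\ge\ell+\ell^{3/4}/3$ for $k\le m$. All other tokens are independent of $w$. A union bound over $m$ shows that w.o.p.\ their scores are at most $2\ell^{2/3}$, for all $\rho$ at once. Each context $k\le m$ thus lies in $\cO(q)\cap\cM(q)$ and has $S_k=1-o(1)$. With \eqref{eq:value}, this proves \eqref{eq:profile}.

Part (a) follows from uniform convergence, after dividing by $\lambda$ if $t=0$. For (b), the larger endpoint value of $\psi(\rho)-\rho^2/t$ is $\max\psi-1/t$. It strictly exceeds every interior value if $t>t_1$, and is strictly below some interior value if $0<t<t_1$.

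For (c), $\lambda$ is bounded away from zero. Comparing \eqref{eq:value} with \eqref{eq:profile} at $\hat q$ gives
\[
\sum_{k\in\cM(\hat q)}S_k\ge(1-\hat\rho^2-o(1))\frac{\beta^2d}{\ell^2}.
\]
Lemma~\ref{lem:count} gives the matching upper bound on $|\cM(\hat q)|$. Hence $\sum_{k\in\cM(\hat q)}(1-S_k)=o(d/\ell^2)$, and (c) follows from $S_k\le\max_ia_{ki}$.
\end{proof}

\begin{theorem}[Location of Spurious Maxima]\label{thm:local}
Suppose $n\ge N/\ell^3$ and $n\ell/N\to t\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $t<\infty$ and $\rho_0$ satisfies \eqref{eq:band}, then w.o.p.\ $\hJ$ has at least $\exp(cd/\ell)$ strict local maxima with alignment $\rho_0+o(1)$.
\item[(b)] If $t>0$, then w.o.p.\ every critical point of $\hJ$ has alignment within $o(1)$ of
\[
\{-1,1\}\cup\Big\{\rho\in[-1,1]:\psi'(\rho)=x\rho\text{ for some }x\in\big[0,\tfrac8{27t}\big]\Big\}.
\]
\end{enumerate}
In particular, the maxima in (a) exist whenever $t<t_2$. If $t>t_2$, every critical point has alignment within $o(1)$ of $\pm1$ or of the zero of $\psi'$, if there is one.
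\end{theorem}

\begin{proof}
(a) The contexts are exchangeable, so Proposition~\ref{prop:trap} applies to any fixed set of $m$ of them. By Markov's inequality, w.o.p.\ its conclusion holds for at least half of these sets. Different sets give different maxima: by part (ii) of the proposition, the chosen contexts are exactly those with a weight above $2/3$. Finally, \eqref{eq:scales} gives $\frac12\binom nm\ge\frac12(n/m)^m\ge\exp(cd/\ell)$.

(b) Differentiate in the tangent direction $v=\xi-\rho q$, for which $D_vJ=(1-\rho^2)\Psi'(\rho)$. Let $Q_k$ be the quantity of Lemma~\ref{lem:entropy} for the weights of context $k$. The difference $\beta\ip q{x_{ki}}-\log a_{ki}$ does not depend on $i$, and $\sum_ia_{ki}(a_{ki}-S_k)=0$. Therefore
\[
D_vS_k=2\beta\sum_ia_{ki}(a_{ki}-S_k)\ip v{x_{ki}}=-2\rho Q_k+O(\ell^{2/3}).
\]
We also have $\|X_kv\|_\infty\le\ell^{2/3}+\|X_kq\|_\infty$ and $d^2/(n\ell)=O(\kappa)$. Lemmas~\ref{lem:clip} and~\ref{lem:count} now give, uniformly in $q$,
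\[
\frac{D_v\hJ(q)}\kappa=(1-\rho^2)\psi'(\rho)-\rho\,\Delta(q)+o(1),\qquad\Delta(q)=\frac{2d}{n\kappa}\sum_{k\in\cO(q)}Q_k .
\]
Lemma~\ref{lem:entropy} bounds $Q_k$ by $(4/27+o(1))\ell$ on $\cM(q)$ and by $\ell e^{-\sqrt\ell}$ elsewhere. Hence
\[
0\le\Delta(q)\le\frac8{27t}(1-\rho^2)+o(1).
\]
Along any sequence of critical points, pass to a subsequence on which $(\rho,\Delta)$ converges. If the limit has $|\rho|<1$, then $\psi'(\rho)=x\rho$ with $x=\Delta/(1-\rho^2)\in[0,8/(27t)]$.
\end{proof}

\noindent Both thresholds have closed forms for short sparse contexts.

\begin{corollary}[All-or-Nothing Recovery]\label{cor:sparse}
Let $R\ge d^\varepsilon$, $R/L\to0$ and $L/d\to0$. Put
\[
n_1=\frac{\beta^2e^{-\beta^2}}{(e^{\beta\theta}-1)^2}\frac{dL^2}{R\log^2L},\qquad
n_2=\frac{4\beta e^{2\beta\theta-\beta^2}}{27\,\theta(e^{\beta\theta}-1)}\frac{dL^2}{R\log L}.
\]
The following hold w.o.p.
\begin{enumerate}
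\item[(a)] If $\lim n/n_1<1$, then $\hat\rho=o(1)$. If $\lim n/n_1>1$, then $\hat\rho=1-o(1)$.
\item[(b)] If $n\ge n_1$ and $\lim n/n_2<1$, there are at least $\exp(cd/\ell)$ local maxima with alignment bounded away from $\{-1,0,1\}$. If $\lim n/n_2>1$, all critical points have alignment within $o(1)$ of that set.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $N\sim\beta^2dL^2/R$ and $\psi(\rho)=e^{\beta^2}(e^{\beta\theta\rho}-1)^2$. The function $(e^{\beta\theta\rho}-1)/\rho$ is positive and strictly increasing, and hence so are $\psi(\rho)/\rho^2$ and $\psi'(\rho)/\rho$. The unique maximizer of $\psi(\rho)-\rho^2/t$ is therefore $0$ for $t<1/\psi(1)$ and $1$ for $t>1/\psi(1)$. Also $t_2=8/(27|\psi'(-1)|)$. Apply Theorems~\ref{thm:global} and~\ref{thm:local}.
\end{proof}

\noindent We next show that convergence from every starting point, as asserted in \cite{truong}, cannot be extended to reused data below the second threshold.

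\begin{corollary}[Failure of Global Convergence under Data Reuse]\label{cor:reuse}
Condition on a training set satisfying Lemmas~\ref{lem:gauss} and~\ref{lem:clip}, and let $q^*$ be one of the maxima constructed in Theorem~\ref{thm:local}(a). Run \eqref{eq:sga} with independent uniform indices $k_j\in\{1,\dots,n\}$ and with $\eta_j=\gamma_j/d^2$, where $\gamma_j>0$ and $\sum_j\gamma_j^2=O(1)$. If $\|q_0-q^*\|=o(d^{-1/2})$, then with probability $1-o(1)$,
\[
\sup_{j\ge0}\|q_j-q^*\|\le d^{-1/2}.
\]
On this event the alignment remains $\rho_0+o(1)$ forever.
\end{corollary}

\begin{proof}
Let $V_j=1-\ip{q_j}{q^*}=\frac12\|q_j-q^*\|^2$, and suppose $q_j\in\mathcal C$. By Proposition~\ref{prop:trap}(i), the derivative of $\hJ$ at $q_j$ along the geodesic towards $q^*$ is nonnegative. That is,
\[
\ip{\nabla\hJ(q_j)}{(I-q_jq_j^\top)q^*}\ge0.
\]
Every context has $\|\nabla F_k\|\le C\max_i\|x_{ki}\|^3\le Cd^{3/2}$. For the $n-m$ contexts that are not memorized, Proposition~\ref{prop:trap}(ii) and Lemma~\ref{lem:clip}(i) improve this to $Cd^{3/2-\varepsilon/2}$. Since $m=o(n)$, we get $\E[\|g_j\|^2\mid q_j]=o(d^3)$ uniformly on $\mathcal C$. By \eqref{eq:taylor},
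\[
\E[V_{j+1}\mid q_j]\le V_j+\gamma_j^2\,o(1/d).
\]
The process stopped on leaving $\mathcal C$ thus has expectation $o(1/d)$ at all times. It is nonnegative and exceeds $c_0^2/(2d)$ on exit. So the probability of ever leaving $\mathcal C$ is $o(1)$.
\end{proof}

\noindent With fresh contexts and a tuned step size, the same iteration needs far less data.

\begin{proposition}[One-Pass Recovery]\label{prop:onepass}
Suppose $\omega<1$. For every $\varrho\in(0,1)$ there are $c_1,C_1>0$ with the following property for large $d$. Run \eqref{eq:sga} from a uniform $q_0$, with a fresh context at each step and $\eta_j=c_1p$. After $n=\lceil C_1/p^2\rceil$ steps, $\ip{q_n}\xi\ge1-\varrho$ with probability at least $1-\varrho$.
\end{proposition}

\begin{remark}[Scope of the Lower Bounds]\label{rem:scope}
The thresholds are properties of the energy objective and are not information-theoretic. The normalized mean of all tokens recovers $\xi$ once $n\gg dL/R^2$, which is below $N/\ell^2$ by a factor of order $R\min(d,L)/\ell^2$. Corollary~\ref{cor:reuse} concerns particular starting points, and we make no claim about multi-pass training from a random start. Theorem~\ref{thm:local}(b) does not classify the critical points near a zero of $\psi'$. Our error bounds decay slowly in $L$, so the constants should be read asymptotically.
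\end{remark}

\section{Appendices}

\subsection{Proof of Lemma \ref{lem:pop}}
Drop the context index. Let $Y_i=\ip q{z_i}$, $\alpha=\sum_{i\le R}a_i$ and $\bar Y=\sum_ia_iY_i$. The components of the $z_i$ orthogonal to $q$ are centered and independent of the $Y_i$. Hence
\begin{equation}\label{eq:exact}
J(q)=\E\big[\theta^2\alpha^2+2\theta\rho\,\alpha\bar Y+\bar Y^2\big]+(d-1)\E S .
\end{equation}
Label the informative group $1$ and the nuisance group $0$, with sizes $L_1=R$ and $L_0=L-R$. For $j\in\{0,1\}$, let $A_j$ be the average of $e^{\beta Y_i}$ over group $j$. Let $\bar Y_j$ and $S^{(j)}$ be the analogues of $\bar Y$ and $S$ for the softmax within that group. None of these depends on $\rho$. With $s=\beta\theta\rho$,
\begin{gather*}
\alpha=\frac{pe^sA_1}{pe^sA_1+(1-p)A_0},\qquad\bar Y=\alpha\bar Y_1+(1-\alpha)\bar Y_0,\\
S=\alpha^2S^{(1)}+(1-\alpha)^2S^{(0)}.
\end{gather*}
So \eqref{eq:exact} is a smooth function $\Psi$ of $\rho$. Moreover,
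\begin{gather*}
\partial_s\alpha=\alpha(1-\alpha),\qquad\partial_s\bar Y=\alpha(1-\alpha)(\bar Y_1-\bar Y_0),\\
\partial_s(LS)=2\alpha(1-\alpha)\Big[\frac\alpha pL_1S^{(1)}-\frac{1-\alpha}{1-p}L_0S^{(0)}\Big].
\end{gather*}
By the law of large numbers, $A_j\to e^{\beta^2/2}$, $\bar Y_j\to\beta$ and $L_jS^{(j)}\to e^{\beta^2}$ in probability. Also $\sup_\rho|\alpha/p-b(\rho)|\to0$ in probability. By the inequalities of Jensen and H\"older, these variables and $1/A_j$ have bounded moments of every order, so we may pass to the limit in expectations.

Every term in the first two derivatives of the integrands in \eqref{eq:exact} contains a factor $\alpha$. This gives $|\Psi''|\le Cp(1+d/L)$. Since $p/\kappa\to1-\omega$ and $p(d-1)/(L\kappa)\to\omega$, the ratio $\Psi'/\kappa$ converges uniformly to
\begin{equation}\label{eq:psiprime}
2\beta\theta\,b(1-p_0b)\Big[(1-\omega)\Big(\frac1{1-p_0b}+\beta\theta\rho+p_0\theta^2b\Big)+\omega e^{\beta^2}\frac{b-1}{1-p_0}\Big].
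\end{equation}
This equals $\psi'$, because $b'=\beta\theta b(1-p_0b)$. The bracket has positive derivative in $\rho$. At $\rho=0$ it is nonnegative, and it is positive if $\omega<1$.

\subsection{Proof of Lemma \ref{lem:gauss}}
We use two standard inequalities. First, let $Z$ be a standard Gaussian $s\times d'$ matrix. Each of the events
\[
\|Z\|>\sqrt{d'}+\sqrt s+u,\qquad\sigma_{\min}(Z)<\sqrt{d'}-\sqrt s-u\quad(s\le d')
\]
has probability at most $e^{-u^2/2}$ \cite[Theorem~II.13]{ds}. Second, Bernstein's inequality \cite[Theorem~2.8.1]{vershynin} states that an average of $M$ independent variables with subexponential norm at most $B$ is within
\begin{equation}\label{eq:bernstein}
CB\big(\sqrt{u/M}+u/M\big)
\end{equation}
of its mean, except with probability $2e^{-u}$.

Part (i) follows from these inequalities, the Gaussian tail bound and a union bound over polynomially many events. For (ii), take $u=\log d+\sqrt{4s\log(nL)}$ and sum over $s$ and over the at most $(nL)^s$ sets of tokens. The means add at most $\theta\sqrt s$ to the norm. For (iii), take $d'=d-1$, $s=\lfloor\beta^2d/\ell^2\rfloor$ and $u=\sqrt s$. Smaller values of $m$ give principal submatrices.

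\subsection{Proof of Lemma \ref{lem:clip}}
Drop the context index and let $K=XX^\top$. Differentiating the softmax gives, for $j\le3$,
\[
|D_v^j\tilde a_i|\le C\tilde a_i\|Xv\|_\infty^j,\qquad|D_v^ja_i|\le Ca_i\|Xv\|_\infty^j .
\]

(i) We have $\tF=\tilde a^\top K\tilde a$ and $F-dS=a^\top(K-dI)a$. By the entrywise bound in Lemma~\ref{lem:gauss}(i), their $j$-th derivatives are at most
\[
C\big(d^{1+4\delta}/L+\sqrt d\log d\big)\|Xv\|_\infty^j\le d^{1-\varepsilon/2}\|Xv\|_\infty^j .
\]

(ii) Let $\mathcal E=\{\|K\|\le CL\Gamma\}$ and $Y(q,v)=\mathbf 1_{\mathcal E}D_v^j\tF(q)$. Since $\|\tilde a\|^2\le d^{4\delta}/L$, we have $|Y|\le Cd^{4\delta}\Gamma\|Xv\|_\infty^j$. So $Y$ has subexponential norm at most $Cd^{4\delta}\Gamma\ell$. It is also Lipschitz in $(q,v)$, with a deterministic constant polynomial in $d$.

Take a net of $S^{d-1}\times S^{d-1}$ whose mesh is a sufficiently high power of $1/d$. It has $e^{O(d\ell)}$ points. Apply \eqref{eq:bernstein} on the net, with $u$ a large multiple of $d\ell$. Since $n\ge d$, w.o.p.\ the empirical mean of $Y$ differs from $\E Y$, uniformly in $(q,v)$, by at most
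\[
d^{5\delta}\Gamma\sqrt{\frac dn}=d^{5\delta}\sqrt{\frac\Gamma{pd}}\sqrt{\frac{\kappa d^2}n}\le d^{5\delta-\varepsilon/2}\Big(\kappa+\frac{d^2}n\Big).
\]
The last step uses \eqref{eq:scales}. W.o.p., $\mathcal E$ holds for all contexts, so this empirical mean is $D_v^j\tJ(q)$.

For fixed $q$, we have $Y=D_v^jF$ unless $\mathcal E$ fails or $\|Xq\|_\infty\ge T$. These events have probability $O(d^{-A})$ for every $A$, uniformly in $q$. Both variables have polynomially bounded second moments. By Cauchy--Schwarz, $\E Y-D_v^jJ(q)$ is also $O(d^{-A})$ for every $A$. Differentiation under the expectation is justified because the derivatives of $F$ are bounded by polynomials in $\|X\|$.

(iii) The $mL$ summands are independent, with means at most $C$ and subexponential norms at most $Cd^{2\delta}$. On the event of Lemma~\ref{lem:gauss}(i) they have polynomial Lipschitz constants. The same net argument bounds their average by $C+Cd^{2\delta}\sqrt{d\ell/(mL)}=C+o(1)$.

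\subsection{Proof of Lemma \ref{lem:count}}
Let $y_{ki}=\ip{q-\rho\xi}{x_{ki}}$, and let $A$ be the set of tokens with $|y_{ki}|\ge\ell^{3/4}$. Lemma~\ref{lem:gauss}(ii) gives $\ell^{3/4}\sqrt{|A|}\le2\sqrt d+C\sqrt{|A|\ell}$, so $|A|\le Cd/\ell^{3/2}$. Put $H_k=\sum_{i:(k,i)\in A}y_{ki}^2$. A second application of Lemma~\ref{lem:gauss}(ii) gives
\begin{equation}\label{eq:budget}
\sum_kH_k\le(1+o(1))(1-\rho^2)d .
\end{equation}
In context $k$, all scores have absolute value at most $2\ell^{3/4}+\sqrt{H_k}$, and their average is at least $-2\ell^{3/4}-\sqrt{H_k/L}$.

If $k\in\cO(q)$, it follows that $H_k\ge c\ell^2$ and $\|X_kq\|_\infty\le CH_k/\ell$. With \eqref{eq:budget}, this proves the first two bounds. Jensen's inequality in the softmax denominator gives
\[
\max_ia_{ki}\le\exp\big(-\ell+4\beta\ell^{3/4}+\beta(1+L^{-1/2})\sqrt{H_k}\big).
\]
Hence $H_k\ge(1-o(1))\ell^2/\beta^2$ for $k\in\cM(q)$, and \eqref{eq:budget} proves the third bound.

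\subsection{Proof of Lemma \ref{lem:entropy}}
The quantity $Q$ is the covariance of $a_I$ and $\log a_I$ when the index $I$ has law $a$. Thus $Q\ge0$. With $H=-\sum a_i\log a_i\le\ell$, we have
\[
Q=\sum_ia_i^2\log a_i+SH\le SH\le S\ell.
\]
Let $\alpha$ be the total mass of the entries that are at least $1/\ell$. There are at most $\ell$ of them, so
\[
S\le\alpha^2+1/\ell,\qquad H\le\log2+\log\ell+(1-\alpha)\ell.
\]
The claim follows from $\alpha^2(1-\alpha)\le4/27$.

\subsection{Proof of Proposition \ref{prop:onepass}}
Here $L\ge cd$ and $\kappa\asymp p$. We first bound the gradient for a fixed $q$ and a fresh context. With $f=X^\top a$,
\[
g=2\beta X^\top(\operatorname{diag}(a)-aa^\top)Xf,\qquad
\|g\|\le2\beta\|X\|\Big(\sum_ia_i^2\ip{x_i}f^2\Big)^{1/2}+2\beta\|f\|^3 .
\]
The variables $La_i$ (by Jensen's inequality) and $\|X\|/\sqrt L$ have bounded moments of every order. Hence so does $\|f\|\le\|X\|\|a\|$. Let $f^{(i)}$ be the output computed without token $i$. It is independent of $x_i$, and
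\[
\ip{x_i}f=a_i\|x_i\|^2+(1-a_i)\ip{x_i}{f^{(i)}}.
\]
So $\ip{x_i}f$ has bounded moments too. H\"older's inequality gives $\E\|g\|^2\le C$, uniformly in $q$.

By Lemma~\ref{lem:pop}, there is $\zeta>0$ with $(1-\rho^2)\Psi'(\rho)\ge cp(1-\rho)$ on $[-2\zeta,1]$. Let $\rho_j=\ip{q_j}\xi$ and $\eta=c_1p$, and let $\varsigma$ be the first time that $\rho_j<-2\zeta$. By \eqref{eq:taylor},
\[
\rho_{j+1}=\rho_j+\eta(1-\rho_j^2)\Psi'(\rho_j)+\eta M_{j+1}+O(\eta^2\|g_j\|^2),
\]
where the $M_j$ are martingale differences with bounded conditional variance.

We have $\rho_0\ge-\zeta$ with probability $1-o(1)$, and the drift is nonnegative before $\varsigma$. The inequalities of Doob and Markov therefore give $\mathbb P(\varsigma\le n)\le Cn\eta^2+o(1)$. Before $\varsigma$, we also have $\E[1-\rho_{j+1}\mid q_j]\le(1-cp\eta)(1-\rho_j)+C\eta^2$. Iterating gives
\[
\E\big[(1-\rho_n)\mathbf 1_{\{\varsigma>n\}}\big]\le2e^{-cp\eta n}+C\eta/p .
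\]
Take $C_1=A/c_1$ with $A\ge1\ge c_1$. Then $\E(1-\rho_n)\le2e^{-cA}+CAc_1+o(1)$. Choosing $A$ large and then $c_1$ small makes this less than $\varrho^2$. Markov's inequality finishes the proof.

\end{document}
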